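\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Lo}{L}
\DeclareMathOperator{\Ro}{R}
\newcommand{\up}{{\uparrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Scoring Games, Counter Machines, and the Failure of the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite scoring game without zugzwang, the optimal score in a sum of $n$ copies is a
constant times $n$, up to bounded error. We show that with zugzwang allowed, the average
score need not converge along any arithmetic progression. In fact, for every sequence of bits
printed by a counter machine, there is a game with final scores $0$ and $1$ such that Left,
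moving first in $n$ copies, scores exactly the sum of the first $n$ bits. We determine which
lower and upper limits the average can have for integer-valued games, and show that its
convergence is undecidable. For impartial scoring games, on the other hand, the average
converges along the even numbers and along the odd numbers.
\end{abstract}

\section{Many Copies of One Game}

Left and Right sit down in front of $n$ sealed envelopes. On each turn a player either opens
an envelope or throws away an open one. Left earns a point for every envelope that
\emph{Right} opens. She wants as many points as possible, and he wants her to have as few as
possible.

Nobody wants to start. If Left goes first, Right throws away each envelope as she opens it,
and she scores $0$. If Right goes first, she does the same to him and scores $n$. Now let
each envelope come with a pebble, which either player may discard as a move. Going first,
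Left scores $n$ when $n$ is odd and $0$ when $n$ is even. So her average score per envelope
has no limit, but only because of parity. Can anything worse happen?

By a \emph{scoring game} we mean either an integer (the final score), or a pair
$\langle G^L \,|\, G^R\rangle$ of finite nonempty sets of scoring games. Such games are also
called \emph{dicot} scoring games. A game is \emph{two-valued} if all its final scores are
$0$ or $1$. We write $\Lo(G)$ and $\Ro(G)$ for the score under perfect play when Left or
Right moves first, with Left maximizing. In a sum, a player moves in one component, and the
final scores are added. The sum of $n$ copies of $G$ is $nG$.

The growth of $\Lo(nG)$ is one of the oldest topics in the subject. Milnor's ``Sums of
Positional Games'' studied the games without zugzwang, those in which $\Lo\ge\Ro$ at every
position. Hanner's ``Mean Play of Sums of Positional Games'' proved that each of these has a
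\emph{mean value} $m$, with $\Lo(nG)$ and $\Ro(nG)$ both equal to $nm+O(1)$. The analogous
theorem for Conway's partizan games underlies temperature theory. Ettinger later studied all
scoring games, and Larsson, Nowakowski, and Santos the still larger class of guaranteed games.

Our starting point is Will Johnson's thesis \emph{Combinatorial Game Theory, Well-Tempered
Scoring Games, and a Knot Game}. Johnson allows zugzwang, but requires the parity of a game's
length to be fixed. Such a game acts like one of two invertible ``sides,'' depending on who
moves last. He remarks at the end of \S11.3 that each side has a mean value, so that nothing
worse than the envelopes and pebbles can happen in his class. He leaves open what can be done
with scoring games in general (\S8.3). One might hope for a similar picture there, with more
sides or a longer period.

That hope is false. Counter machines are defined in Section~\ref{sec:machines}; ours print
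one bit at every step.

\begin{theorem}\label{main}
Given a counter machine that prints the bits $b_1,b_2,\ldots$, one can construct a two-valued
scoring game $\Gamma$ such that for every $n\ge1$,
\[ \Lo(n\Gamma)=b_1+b_2+\cdots+b_n \qquad\text{and}\qquad \Ro(n\Gamma)=0. \]
\end{theorem}

\begin{corollary}\label{digits}
There is a two-valued scoring game $\Gamma$ for which $\Lo(n\Gamma)$ is the number of
integers from $1$ to $n$ having an odd number of binary digits. Along every infinite
arithmetic progression, the limit points of $\Lo(n\Gamma)/n$ form the interval
$[\frac13,\frac23]$.
\end{corollary}

In fact, computability is the only restriction on the lower and upper limits.

\begin{theorem}\label{limits}
For real numbers $\alpha\le\beta$, the following are equivalent:
\begin{description}
\item[(a)] Some scoring game $G$ has $\liminf \Lo(nG)/n=\alpha$ and
$\limsup \Lo(nG)/n=\beta$.
\item[(b)] Some computable sequence of rationals has lower limit $\alpha$ and upper limit
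$\beta$.
\end{description}
Moreover, no algorithm decides, given a two-valued game $G$, whether $\Lo(nG)/n$ converges.
\end{theorem}

The idea of the construction is to pay Left in envelopes. An envelope is worth a point to her
only if she wins the fight for the last move, and that fight is an ordinary partizan game. We
arrange that she can win it only by simulating the machine correctly.
Sections~\ref{sec:facts}--\ref{sec:machines} build the parts, Section~\ref{sec:game}
assembles them, and Section~\ref{sec:means} draws the consequences. In
Section~\ref{sec:impartial} we show that impartial scoring games do have mean values, up to
parity.

Two of the ideas are borrowed. Replacing a point by a zugzwang is a device from \S10.3 of
Johnson's thesis. Having one player run a counter machine while the other punishes cheating is
familiar from work on Petri nets, such as Jan\v{c}ar's. Machines have also been embedded in
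combinatorial games before, for instance in Fink's ``Lattice Games without Rational
Strategies,'' although addition of positions in those games is not the disjunctive sum.

\section{Some facts from the partizan theory}\label{sec:facts}

We use curly brackets for short partizan games under normal play, with the notation of
\emph{Winning Ways}. Inequalities between games always refer to the partizan order, and
$G\lhd H$ means $G\not\ge H$. Recall that $G\le H$ if and only if no $G^L\ge H$ and no
$H^R\le G$, and that $G^L\lhd G\lhd G^R$ always holds. We also use number avoidance, and the
fact that stopping values respect the order.

An \emph{all-small form} is a partizan game in each of whose positions either both players
can move or neither can. We may regard it as a scoring game in which every final score is $0$.
An example is $\up=\{0|*\}$. The following two facts are proved in \S5.1 and \S6.2 of
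Johnson's thesis.

\begin{fact}\label{ups}
Every all-small form is less than some positive multiple of $\up$.
\end{fact}

\begin{fact}[Norton multiplication]\label{norton}
There is an explicit homomorphism $G\mapsto G.\up$ of the group of short games, such that
$1.\up=\up$, every $G.\up$ equals an all-small form, and
$G\ge H \iff G.\up\ge H.\up$.
\end{fact}

\section{Independent tinies}

We need several infinitesimals that can be counted separately, even after they have been
added together.

Call a game $a=\{p|q\}$ a \emph{switch} if $p>q\ge2$ are integers. Its stopping values are
$p$ and $q$, so $a\ge q-1\ge1$. As usual, \emph{tiny} $a$ and its negative \emph{miny} $a$
are
\[ +_a=\{0\,|\,\{0|-a\}\},\qquad -_a=\{\{a|0\}\,|\,0\}. \]
Left wins $+_a$ whoever starts, and $\{0|-a\}\le *$. Thus $0<+_a\le\up$, and in particular
$+_a$ is infinitesimal. We say that Right \emph{opens} $+_a$ by moving to $\{0|-a\}$, and
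that Left \emph{opens} $-_a$ by moving to $\{a|0\}$. The opponent can then \emph{close} the
component by moving it to $0$.

\begin{lemma}\label{below}
Let $a=\{p|q\}$ and $c=\{p'|q'\}$ be switches with $p\ge p'+2$ and $q\ge q'+2$. Then
$m(+_a)\le +_c$ for every $m\ge0$.
\end{lemma}
\begin{proof}
We show that Left wins the sum of $+_c$ and $m$ copies of $-_a$, playing second. Right's
first move either deletes a miny or opens the tiny. Left then opens the remaining minies one
after another. If Right closes each of them at once, Left is eventually on move in $+_c$ or
$\{0|-c\}$ alone, and she wins by moving to $0$.

If Right ever fails to close, Left moves from $\{a|0\}$ to $a$. The position is then $a+Y$
plus an infinitesimal, where $Y$ is $+_c$, $\{0|-c\}$, or $-c$. It suffices to check that
$a+Y\ge1$. This is clear for $Y=+_c$. For $Y=-c$, we have $a\ge\{p'+2\,|\,q'+2\}=c+2$.
Finally, $\{0|-c\}+q'\ge0$, because Left answers Right's only move by going to $-q'+q'$. So
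$a+\{0|-c\}\ge(q-1)-q'\ge1$.
\end{proof}

\begin{lemma}\label{notbelow}
Let $a,c_1,\ldots,c_k$ be switches with $a+1\not\ge c_j$ for every $j$. Then
\[ +_a\not\le(+_{c_1})+\cdots+(+_{c_k}). \]
\end{lemma}
\begin{proof}
We show that Right wins the sum of $-_a$ and the $k$ tinies, playing first. He opens the
tinies one after another. If Left closes each of them at once, he ends by deleting the miny,
and wins.

If Left ever fails to close $\{0|-c\}$, where $c=\{p'|q'\}$ is one of the $c_j$, then Right
moves to $-c$. The position is then $Y-c$ plus an infinitesimal, where $Y$ is $-_a$ or
$\{a|0\}$. It suffices to check that $Y\le c-1=\{p'-1\,|\,q'-1\}$. This is clear for
$Y=-_a$. For $Y=\{a|0\}$, it could only fail if $a\ge c-1$ or $q'-1\le\{a|0\}$. The first is
excluded by hypothesis, and the second by $\{a|0\}\lhd0$.
\end{proof}

\begin{proposition}\label{colors}
For every $s\ge1$ there are tinies $\tau_1,\ldots,\tau_s$ and positive infinitesimals
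$\Omega_1,\ldots,\Omega_s$ such that for all integers $y_1,\ldots,y_s$ and all $i$,
\[ y_1\tau_1+\cdots+y_s\tau_s+\Omega_i\ge0\iff y_i\ge0. \]
\end{proposition}
\begin{proof}
Let $N=4s+4$, and define switches
\[ a_i=\{N+4i\,|\,N-4i\}, \]
\[ c_i=\{N+2\,|\,N-4i+2\},\qquad c_i'=\{N+4i+2\,|\,N-4s-2\}. \]
Put $\tau_i=+_{a_i}$ and $\omega_i=(+_{c_i})+(+_{c_i'})$.

Lemma~\ref{below} applies to $a_j$ and $c_i$ when $j<i$, and to $a_j$ and $c_i'$ when $j>i$.
So for $j\ne i$, every integer multiple of $\tau_j$ lies between $-\omega_i$ and $\omega_i$.
On the other hand, $a_i+1$ has a smaller right stopping value than $c_i$, and a smaller left
stopping value than $c_i'$. So by Lemma~\ref{notbelow}, $\tau_i\not\le k\omega_i$ for every
$k\ge1$.

Now let $\Omega_i=s\omega_i$. If $y_i\ge0$, the sum in the statement is at least $\omega_i$.
If $y_i<0$, it is at most $(2s-1)\omega_i-\tau_i$, which is not $\ge0$.
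\end{proof}

In other words, adding $\Omega_i$ drowns out every coordinate except the $i$th.

\section{Testing inequalities}

\begin{definition}
A set $A\subseteq\mathbb Z^r$ is \emph{testable} if it is defined by a finite Boolean
combination of linear inequalities with integer coefficients.
\end{definition}

\begin{proposition}\label{test}
Let $A\subseteq\mathbb Z^r$ be testable. Then there are a short game $J$ and a homomorphism
$\theta$ from $\mathbb Z^r$ to the infinitesimal games such that
\[ \theta(x)+J\ge0\iff x\in A, \]
and such that $\theta(v)\lhd0$ for every $v\ne0$.
\end{proposition}
\begin{proof}
Over the integers, the negation of a linear inequality is another one. So we can put the
definition of $A$ in conjunctive normal form. That is, there are integer linear forms
$\ell_1,\ldots,\ell_s$, integers $\gamma_1,\ldots,\gamma_s$, and sets
$I_1,\ldots,I_p\subseteq\{1,\ldots,s\}$, such that $x\in A$ if and only if each $I_k$
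contains an $i$ with $\ell_i(x)+\gamma_i\ge0$. By adding unused forms to the list, we may
assume that every coordinate and its negative occur among the $\ell_i$.

Take $\tau_i$ and $\Omega_i$ from Proposition~\ref{colors}, and let
$\theta(x)=\sum_i\ell_i(x)\tau_i$. If $v\ne0$, then some $\ell_i(v)<0$. So
$\theta(v)+\Omega_i\not\ge0$, and therefore $\theta(v)\not\ge0$.

Consider any game $X=\sum_i y_i\tau_i$, written out as a sum of tinies and minies. Each option
of $X$ differs by an infinitesimal from one of the finitely many games $0$, $\{a_i|0\}$, and
$\{0|-a_i\}$. So there is an integer $M$, independent of the $y_i$, such that every option of
$X$ lies strictly between $-M$ and $M$. Let
\[ C_k=\{\Omega_i\ (i\in I_k)\,|\,-M\},\qquad J_0=\{M\,|\,C_1,\ldots,C_p\}. \]

No left option $X^L+C_k$ of $X+C_k$ is $\ge0$, because Right can move from it to $X^L-M<0$.
The other left options are the $X+\Omega_i$ with $i\in I_k$. Hence $X+C_k\le0$ if and only if
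$y_i<0$ for all $i\in I_k$.

Similarly, no right option $X^R+J_0$ of $X+J_0$ is $\le0$, because Left can move from it to
$X^R+M>0$. The other right options are the $X+C_k$. Hence $X+J_0\ge0$ if and only if each
$I_k$ contains an $i$ with $y_i\ge0$. Now take $J=J_0+\sum_i\gamma_i\tau_i$.
\end{proof}

\section{Counter machines}\label{sec:machines}

\begin{definition}
A \emph{counter machine} has finitely many states and $d$ counters holding nonnegative
integers, with a given starting state and starting values. A \emph{situation} $\sigma$
consists of a state, together with a specification of which counters are zero. To each
situation the machine assigns a new state, a bit to print, and a vector
$u(\sigma)\in\mathbb Z^d$ to add to the counters. The entries of $u(\sigma)$ are at least
$-1$, and are at least $0$ for the counters that are zero.
\end{definition}

Such a machine runs forever, printing one bit per step. Its run can be described as the only
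walk that stays inside a testable set.

\begin{lemma}\label{walk}
Suppose a counter machine prints $b_1,b_2,\ldots$. Then there are a testable set
$A\subseteq\mathbb Z^r$, a point $x_0\in A$, and a finite set $\mathcal V$ of nonzero
vectors, each labelled with a bit $b(v)$, such that:
\begin{description}
\item[(a)] For each $x\in A$, exactly one $v\in\mathcal V$ has $x+v\in A$.
\item[(b)] If $v_1,v_2,\ldots$ are the steps of the resulting walk from $x_0$, then
$b(v_t)=b_t$.
\end{description}
\end{lemma}
\begin{proof}
By recording the parity of the time in the state, we may assume that the state changes at
every step. Use one coordinate for each situation $\sigma$, with basis vector $e_\sigma$, and
one coordinate for each counter. Let $A$ consist of the points $(e_\sigma,z)$ such that $z$ is
nonnegative and vanishes exactly where $\sigma$ says it does. This set is testable, and its
points are the configurations of the machine. Let $x_0$ be the starting configuration.

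For each situation $\rho$, and each situation $\rho'$ whose state is the new state assigned to
$\rho$, put the vector $(e_{\rho'}-e_\rho,\,u(\rho))$ into $\mathcal V$. Label it with the bit
assigned to $\rho$. Since $\rho'\ne\rho$, the vector is nonzero and determines $\rho$ and
$\rho'$.

Add this vector to $(e_\sigma,z)\in A$. If $\rho\ne\sigma$, the $\rho$ coordinate becomes
$-1$ and we leave $A$. If $\rho=\sigma$, we stay in $A$ for exactly one $\rho'$, the one that
correctly describes the zeros of $z+u(\sigma)$. The result is the machine's next
configuration.
\end{proof}

Fix a machine, and apply Proposition~\ref{test} to its set $A$. By Fact~\ref{norton}, we can
choose all-small forms
\[ H=(\theta(x_0)+J).\up,\qquad V(v)=\theta(v).\up\quad(v\in\mathcal V). \]
Let $\mathcal K$ be the finite set consisting of these forms, and let
\[ X_t=H+V(v_1)+\cdots+V(v_t). \]
We will need only three things about them:
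\begin{description}
\item[(1)] $X_t\ge0$ for every $t$, while $X_t+V(v)\lhd0$ for every $v\ne v_{t+1}$.
\item[(2)] $V(v)\lhd0$ for every $v\in\mathcal V$.
\item[(3)] Every finite sum of $V(v)$'s, with repetitions allowed, is $\le\up$.
\end{description}
The first two follow from Proposition~\ref{test} and Lemma~\ref{walk}. The third holds
because $\theta(x)\le1$ for all $x$.

\section{The game}\label{sec:game}

An \emph{envelope} is the scoring game
\[ Z=\langle\,\langle0|0\rangle\,|\,\langle1|1\rangle\,\rangle. \]
For a bit $b$, we write $bZ$ for $Z$ if $b=1$ and for $0$ if $b=0$. Let $B$ be a large
multiple of $\up$, to be chosen shortly. Define
\begin{align*}
S&=\big\langle\, V(v)+b(v)Z\ \ (v\in\mathcal V)\ \big|\ -B\,\big\rangle,\\
W&=\big\langle\, Z\ \big|\ -B\,\big\rangle,\\
\Gamma&=\big\langle\, X_1+b_1Z,\ \ K+(-K^R)+Z\ \big|\ S,\ W\,\big\rangle,
\end{align*}
where $K$ ranges over $\mathcal K$ and $K^R$ over the right options of $K$. A copy of $\Gamma$
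produces at most one envelope, and nothing else in it scores. So $\Gamma$ is two-valued.

The options have the following purposes.
\begin{itemize}
\item Left's move to $X_1+b_1Z$ \emph{starts} the machine.
\item Right's move to $S$ demands a \emph{step} of the machine, by threatening $-B$.
\item Right's move to $W$ \emph{wastes} a copy of $\Gamma$. He can use it to run out the
clock after Left makes a mistake.
\item Left's move to $K+(-K^R)+Z$ \emph{repairs} the damage if Right has moved from $K$ to
$K^R$.
\end{itemize}

\subsection{Skeletons}

Consider a position that is a sum of copies of $\Gamma$, $S$, and $W$, all-small forms, and
sealed envelopes. Its \emph{skeleton} is the partizan game obtained by deleting every $Z$,
including those inside the definitions of $\Gamma$, $S$, and $W$. Moves outside the envelopes
correspond to moves in the skeleton. Write $G$, $S^\circ$, and $W^\circ$ for the skeletons of
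$\Gamma$, $S$, and $W$.

\begin{lemma}\label{last}
Fix such a position and a player to move. If Right wins the skeleton under normal play, he can
hold the score to $0$. If Left wins the skeleton, she can score a point for every envelope in
the position.
\end{lemma}
\begin{proof}
The winner of the skeleton follows a winning strategy there, except that whenever the opponent
opens an envelope, the winner throws it away. The winner always has a move of one of these
kinds, and so never opens an envelope. The game does not end until every envelope is gone, so
the opponent opens all of them.
\end{proof}

\subsection{The size of the threat}

One fixed $B$ must be a decisive threat, however many copies of $\Gamma$ are on the board.

The left options of $G$ do not depend on $B$. By Fact~\ref{ups}, choose a positive multiple
$U$ of $\up$ with $G^L<U$ for every $G^L$. Next, choose a positive multiple $E$ of $\up$ such
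that each of the following forms $X$ satisfies $X\le E$, and $X^L\le E$ for all its left
options:
\begin{itemize}
\item the finite sums of $V(v)$'s (including the empty sum), with or without one copy of $H$;
\item the forms $G^L$ and $G^L+(-U)$, and the left options of $-U$.
\end{itemize}
We call the forms on this list \emph{tame}. To see that $E$ exists, note that there are
finitely many forms of the second kind. A form $X$ of the first kind is at most $\up$ or
$H+\up$, by (3). Its left options equal $X+(K^L-K)$ with $K\in\mathcal K$, and there are
finitely many differences $K^L-K$.

Now let $B=E+2U$.

\begin{lemma}\label{threat}
The following hold for every $m\ge0$.
\begin{description}
\item[(a)] If $X$ is tame and $X\lhd0$, then $X+mG\lhd0$.
\item[(b)] $mG\le U$.
\item[(c)] If $X$ is tame and $T$ is $S^\circ$ or $W^\circ$, then every Left move in $X+T+mG$
outside of $T$ leads to a position $\lhd\,0$.
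\end{description}
\end{lemma}
\begin{proof}
We prove the three claims in order, assuming all three for smaller $m$.

(a) This is trivial for $m=0$. Otherwise, Right moves to $X+W^\circ+(m-1)G$. If Left replies
in $W^\circ$, she reaches $X+(m-1)G$, which is $\lhd\,0$ by (a) for $m-1$. Her other replies
lose by (c) for $m-1$.

(b) Every left option of $mG+(-U)$ has the form $X+jG$ with $j\le m$, where $X$ is
$G^L+(-U)$ or $(-U)^L$. In both cases $X$ is tame. Also $X\lhd0$, since $G^L<U$ and
$(-U)^L\lhd-U<0$. By (a), every left option is $\lhd\,0$, so $mG-U\le0$.

(c) Right replies by moving from $T$ to $-B$. If Left moved in $X$, then by (b) the result is
\[ X^L-B+mG\le E-B+U\le0. \]
If she moved in a copy of $G$, it is
\[ X-B+G^L+(m-1)G\le E-B+U+U=0. \qedhere \]
\end{proof}

\subsection{The outcome}

\begin{proof}[Proof (of Theorem~\ref{main})]
Every step of the construction is effective, since comparison of short games is decidable. It
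remains to compute the two outcomes.

\emph{Left can score at least $b_1+\cdots+b_n$ going first.} She begins by starting the
machine. She then arranges that after each of her moves, the unfinished components consist of
\begin{itemize}
\item the summands $H,V(v_1),\ldots,V(v_t)$ of $X_t$, for some $t$;
\item some pairs $Y+(-Y)$ of all-small forms;
\item some copies of $\Gamma$, and some sealed envelopes.
\end{itemize}
As long as a copy of $\Gamma$ remains when Right is about to move, she can answer him as
follows.
\begin{itemize}
\item If he opens an envelope, she throws it away, and has scored its point.
\item If he moves in a pair $Y+(-Y)$, she makes the mirror move.
\item If he moves to $S$, she moves to $V(v_{t+1})+b_{t+1}Z$.
\item If he moves to $W$, she moves to $Z$.
\item If he moves a summand $K$ of $X_t$ to $K^R$, she moves a copy of $\Gamma$ to
$K+(-K^R)+Z$. This restores $K$ and creates a new pair $K^R+(-K^R)$.
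\end{itemize}
Eventually it is Right's turn and no copy of $\Gamma$ remains. The skeleton then equals $X_t$,
which is $\ge0$ by (1). So by Lemma~\ref{last}, Left scores a point for every envelope that
was ever produced. Of the $n$ copies of $\Gamma$, exactly $t$ were spent on steps of the
machine, and each of the others produced an envelope. Her score is therefore
\[ b_1+\cdots+b_t+(n-t)\ge b_1+\cdots+b_n. \]

\emph{Left cannot score more going first.} Suppose her first move is a repair. The skeleton is
then $X+(n-1)G$, where $X=K+(-K^R)$ is tame. Since $K\lhd K^R$, we have $X\lhd0$. By
Lemmas~\ref{threat}(a) and~\ref{last}, Right holds her to $0$.

So suppose that she starts the machine. Right now demands steps, one after another, until the
copies of $\Gamma$ run out. Whenever Left opens an envelope he throws it away, which scores
$0$ and leaves her facing the same demand. If she ever makes any other move outside the
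pending $S$, then Right wins the skeleton, by Lemma~\ref{threat}(c). If she ever answers with
some $v\ne v_{t+1}$, then the skeleton is $X_t+V(v)+mG$ for some $m$, and Right wins it by (1)
and Lemma~\ref{threat}(a). In both cases no point has been scored yet, so she gets $0$ by
Lemma~\ref{last}. In the remaining case she plays the correct steps $v_1,\ldots,v_n$, and only
$b_1+\cdots+b_n$ envelopes are produced.

\emph{Right can hold the score to $0$ going first.} He moves to $S$, leaving the skeleton
$S^\circ+(n-1)G$. Left's moves in $S^\circ$ lose by (2) and Lemma~\ref{threat}(a). Her other
moves lose by Lemma~\ref{threat}(c), with $X=0$. So Lemma~\ref{last} applies. Since no score
is negative, $\Ro(n\Gamma)=0$.
\end{proof}

\section{Which averages occur?}\label{sec:means}

\begin{proof}[Proof (of Corollary~\ref{digits})]
Take a machine with two counters, initially $1$ and $0$. In its first mode, a step subtracts
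$1$ from the first counter, adds $2$ to the second, and prints $1$. In its second mode, the
counters exchange roles and it prints $0$. It begins in the first mode. Whenever the counter to
be decreased is empty, it changes mode and performs a step of the new mode instead.

This machine prints one $1$, two $0$'s, four $1$'s, and so on. Thus $b_t=1$ exactly when $t$
has an odd number of binary digits. Let $\Gamma$ be given by Theorem~\ref{main}. The average
$\Lo(n\Gamma)/n$ rises during each run of $1$'s after the first, and falls during each run of
$0$'s. It equals $\frac13$ at $n=4^k-1$, and tends to $\frac23$ along $n=2\cdot4^k-1$.
Consecutive averages differ by at most $1/n$, so the same interval of limit points appears
along every arithmetic progression.
\end{proof}

For Theorem~\ref{limits}, we need a machine that keeps printing while it calculates. We use the
fact, from Minsky's \emph{Computation: Finite and Infinite Machines}, that any algorithm for a
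function on the nonnegative integers can be effectively translated into a program that
increments, decrements, and zero-tests finitely many counters.

\begin{lemma}\label{cesaro}
Given an algorithm for a sequence $q_1,q_2,\ldots$ of rationals in $[0,1]$, one can construct
a counter machine whose averages $(b_1+\cdots+b_n)/n$ have the same lower and upper limits as
the $q_k$.
\end{lemma}
\begin{proof}
List $q_1$ once, $q_2$ twice, $q_3$ three times, and so on, and write the $j$th term of this
list as $p_j/d_j$. The machine works in stages, with stage $j$ ending at time $T_j$ and
$T_0=0$. During stage $j$, three routines run simultaneously on separate counters.
\begin{itemize}
\item The \emph{printer} prints a block of $p_j$ ones and $d_j-p_j$ zeros, over and over. It
holds these two numbers in counters. It counts each one off by transferring it to an empty
partner counter, one unit per bit, and transfers it back during the next block. No steps are
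lost, since the machine sees all its zero tests at every step.
\item The \emph{calculator} clears a spare set of four printer counters, and computes
$p_{j+1}$ and $d_{j+1}-p_{j+1}$ into them. It then idles for at least $jd_{j+1}$ steps, and
declares itself finished.
\item The \emph{clock} begins the stage with $T_{j-1}$ in one counter and $0$ in another. At
each step it subtracts $1$ from the first and adds $2$ to the second, or just adds $1$ to the
second if the first is empty.
\end{itemize}
The stage ends with the first block after which the calculator is finished and the first clock
counter is empty. The second clock counter then holds $T_j$. The two clock counters exchange
roles, as do the two sets of printer counters, and the next stage begins. The data for stage
$1$ are part of the starting configuration. By construction,
\[ T_j\ge2T_{j-1}\qquad\text{and}\qquad T_j\ge jd_{j+1}. \]

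Let $r_t=p_j/d_j$ for each time $t$ in stage $j$. The partial sums of the $b_t$ and of the
$r_t$ agree at the end of every block. So at a time $n$ in stage $j\ge2$, they differ by at
most $d_j\le n/(j-1)$. We may therefore average the $r_t$ instead of the $b_t$.

Every limit point of these averages lies between $\liminf q_k$ and $\limsup q_k$. Conversely,
during the $k$ stages devoted to $q_k$, the time is multiplied by at least $2^k$. So at the
end of those stages, the average is within $2^{-k}$ of $q_k$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{limits})]
The sequence $\Lo(nG)/n$ is a computable sequence of rationals, so (a) implies (b).

Conversely, a sequence as in (b) is bounded, say by the positive integer $c$. Rescale it
affinely from $[-c,c]$ to $[0,1]$, and apply Lemma~\ref{cesaro} and Theorem~\ref{main} to get a
two-valued game $\Gamma$. Let $\Gamma'$ be obtained by replacing its final scores $0$ and $1$
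with $-c$ and $c$. Then $\Lo(n\Gamma')=2c\Lo(n\Gamma)-cn$, so $\Gamma'$ satisfies (a).

For the last claim, take any Turing machine. Let $q_k=1$ if $k$ is odd and the machine halts
within $k$ steps, and let $q_k=0$ otherwise. From this sequence, Lemma~\ref{cesaro} and
Theorem~\ref{main} construct a two-valued game whose averages converge if and only if the
machine never halts.
\end{proof}

Taking $\alpha=\beta$, we see that a real number has the form $\lim\Lo(nG)/n$ exactly when it
is the limit of a computable sequence of rationals.

\section{Impartial games}\label{sec:impartial}

Our games have zugzwang and variable parity, and by the work of Hanner and Johnson they need
both. They also treat the two players very differently. We close by showing that some
asymmetry is needed as well.

By an \emph{impartial scoring game} we mean a finite impartial game in which each move carries
an integer number of points, awarded to whoever makes it. The final score is Left's points
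minus Right's. Games of this kind are studied in Stewart's ``Impartial Scoring Play Games.''
A \emph{$\mathcal P$-position} is one that is a second-player win under normal play, ignoring
the points.

\begin{theorem}
For every impartial scoring game $G$ there is a number $\mu\ge0$ such that $\Lo(nG)/n$ tends to
$-\mu$ along the even $n$. Along the odd $n$, it tends to $-\mu$ if $G$ is a
$\mathcal P$-position, and to $\mu$ otherwise.
\end{theorem}
\begin{proof}
We consider finite sums of positions of $G$. Let $C$ bound the total absolute value of the
points in any play of any sum of \emph{distinct} positions of $G$. In particular, every move
carries between $-C$ and $C$ points.

Let $s(X)$ be the second player's net gain in $X$ under perfect play, so that $\Lo(X)=-s(X)$.
If $X$ is a $\mathcal P$-position, let $k(X)\le s(X)$ be the most she can guarantee when she is
required to move to a $\mathcal P$-position on every turn. By answering in the component where
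her opponent has just moved, she gets
\begin{equation}\label{super}
k(X+Y)\ge k(X)+k(Y).
\end{equation}
Any $\mathcal P$-position $X$ can be written as $Y+Y+X'$, where $X'$ is a
$\mathcal P$-position and a sum of distinct positions. Mirroring gives $k(Y+Y)\ge0$, so
\begin{equation}\label{free}
k(X)\ge-C.
\end{equation}
If $X$ is not a $\mathcal P$-position, then the first player can move to one, and
(\ref{free}) gives $s(X)\le2C$.

We claim that $s(X)\le k(X)+5C$ for every $\mathcal P$-position $X$. This is clear if $X$ has
no moves. Otherwise, fix a first move, and compare the second player's gains from then on. A
reply that is not to a $\mathcal P$-position gains at most $C+2C$, while her best restricted
reply gains at least $-C-C$. For replies to $\mathcal P$-positions, the unrestricted and
restricted gains differ by at most $5C$ by induction. This proves the claim.

The $n$ for which $nG$ is a $\mathcal P$-position are all the positive integers, or all the
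even ones. By (\ref{super}) and Fekete's lemma, $k(nG)/n$ converges along these $n$ to some
$\mu\le C$, and $\mu\ge0$ by (\ref{free}). By the claim, $\Lo(nG)/n\to-\mu$ along the same $n$.

Finally, suppose $G$ is not a $\mathcal P$-position and $n$ is odd. Put $Y=(n-1)G$. Left's
first move is to some $Y+G'$. If $G'$ is not a $\mathcal P$-position, she nets at most $3C$. If
it is, and some $G'$ is, she nets $k(Y+G')+O(1)$. In view of (\ref{free}), it remains to show
that $|k(Y+G')-k(Y)|\le C$ in this case.

One inequality follows from (\ref{super}) and (\ref{free}). For the other, the second player
in $Y$ imagines an extra component $G'$, and follows her best restricted strategy for $Y+G'$.
Whenever it calls for a move in the imaginary component, she imagines her opponent returning
that component to a $\mathcal P$-position, and consults the strategy again. Each real move she
makes is then to a $\mathcal P$-position. When the real game ends, she plays out the imaginary
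component. It accounts for at most $C$ points in all, so $k(Y)\ge k(Y+G')-C$.
\end{proof}

\section{Additional Thoughts}

The games of Theorem~\ref{main} have $\Ro(n\Gamma)=0$, so only the left outcome misbehaves.
Their negatives give examples for the right outcome. We have not produced one game for which
both averages fail to converge along every arithmetic progression.

Every positive multiple of our skeleton is a first-player win. This is what allows Left to
start the machine once without being able to restart it. When some positive multiple of the
underlying partizan game is comparable to $0$, we do not know in general whether the average
converges along suitable residue classes. Our games are also enormous, and it would be
interesting to find a small example.

\appendix
\section{Bibliography}
\begin{itemize}
\item Berlekamp, Elwyn, John Conway, and Richard Guy. \emph{Winning Ways for your Mathematical
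Plays}. Second edition.
\item Conway, John. \emph{On Numbers and Games}. Second edition.
\item Ettinger, J.~Mark. ``A Metric for Positional Games.'' \emph{Theoretical Computer Science}
230 (2000).
\item Fink, Alex. ``Lattice Games without Rational Strategies.'' arXiv:1106.1883.
\item Hanner, Olof. ``Mean Play of Sums of Positional Games.'' \emph{Pacific Journal of
Mathematics} 9 (1959).
\item Jan\v{c}ar, Petr. ``Undecidability of Bisimilarity for Petri Nets and Some Related
Problems.'' \emph{Theoretical Computer Science} 148 (1995).
\item Johnson, Will. \emph{Combinatorial Game Theory, Well-Tempered Scoring Games, and a Knot
Game}. arXiv:1107.5092.
\item Johnson, Will. ``The Combinatorial Game Theory of Well-Tempered Scoring Games.''
arXiv:1112.3610.
\item Larsson, Urban, Richard Nowakowski, and Carlos Santos. ``When Waiting Moves You in
Scoring Combinatorial Games.'' arXiv:1505.01907.
\item Milnor, John. ``Sums of Positional Games.'' In \emph{Contributions to the Theory of Games
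II} (1953).
\item Minsky, Marvin. \emph{Computation: Finite and Infinite Machines} (1967).
\item Stewart, Fraser. ``Impartial Scoring Play Games.'' arXiv:1202.4655.
\end{itemize}

\end{document}
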